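# The Price of Forgetting in Averaged SGD: Sharp Memory Trade-offs in Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The exponential moving average (EMA) of SGD iterates stores one extra copy of the model, needs no training horizon, and forgets the initialization exponentially fast. Its variance error, however, does not vanish. We determine how far this can be improved in $d$-dimensional linear regression, over all horizon-free averages computed by a linear recursion on $M$ stored numbers. We show two results.

(i) If the bias error decays at a fraction $\theta$ of the exponential rate of the last iterate, the best variance error that can be guaranteed at all large times $N$ is, in units of the gradient noise,
$$\frac1N\sum_{j=1}^d\frac1{1-\theta^{1-j/M}}.$$
The sum is infinite at $M=d$, the memory of EMA, and finite at $M=d+1$.

(ii) At $M=d$, forgetting is limited by the accumulated variance error. The resulting inequality is sharp, and EMA attains it as its parameter tends to one.

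The upper and lower constants coincide for rotation-invariant features. In general they differ by a factor that tends to one as the learning rate tends to zero.

## 1 Introduction

Weight averaging (Polyak and Juditsky, 1992) is a standard way to remove gradient noise from a trained model, and EMA is its usual form in deep learning (Karras et al., 2024). Li and Gu (2025) analyzed SGD with EMA in linear regression. They showed that its effective bias decays exponentially in every eigen-subspace. Tail averaging does this only if its starting point is set in proportion to a known horizon, so they proposed EMA as the better choice for continual learning. They also introduced a class of schemes with a time-varying EMA parameter, which contains iterate averaging and tail averaging.

Their bounds show a cost as well. EMA with parameter $\alpha$ has variance error of order $1-\alpha$ in each leading eigen-subspace, however long it runs, while iterate averaging achieves order $1/N$. Can a scheme in their class have both exponential forgetting and variance $O(1/N)$ at all times? If not, how much memory is needed, and what is the best constant?

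We answer these questions for arbitrary linear recursions. Their coefficients may be signed, matrix-valued, time-varying and tuned to the feature distribution.

**Table 1.** Horizon-free schemes, with the gradient noise normalized to one ($\sigma_-=\sigma_+=1$, see Section 3.3). Here $\gamma$ is the exponential decay rate of the bias error of the last iterate.

| Scheme | Memory | Bias error | Variance error |
|---|---|---|---|
| EMA, $\alpha$ near 1 | $d$ | $\alpha^{2N}$ | $d(1-\alpha)/2$ |
| Iterate averaging | $d$ | $N^{-2}$ | $d/N$ |
| **Best with one buffer** | $d$ | $N^{-2(V+\sqrt{V^2-V})}$ | $Vd/N$ |
| **Best scalar, $m$ buffers** | $md$ | $e^{-\theta\gamma N}$ | $d(1-\theta^{1-1/m})^{-1}/N$ |
| **Best with $M$ numbers** | $M$ | $e^{-\theta\gamma N}$ | $\sum_{j\le d}(1-\theta^{1-j/M})^{-1}/N$ |
| Sliding tail $[\theta N,N)$ | unbounded | $e^{-\theta\gamma N}$ | $d(1-\theta)^{-1}/N$ |

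We make three contributions.

- We find the trade-off among memory, forgetting and variance. The lower bound holds on every instance that satisfies the assumptions. It is matched by restarting the averages of different coordinates at staggered times.
- For one buffer, which covers the class of Li and Gu, we prove a sharp inequality between the bias error and the accumulated variance error. It shows that EMA is asymptotically optimal in that class, and that exponential forgetting there rules out vanishing variance.
- If the target changes at an unknown time before $\theta N$, the best worst-case error with one buffer is $d\log N/(4N\log(1/\theta))$. One more stored number removes the factor $\log N$. In this setting the memory lower bound extends to all linear first-order methods.

**Notations.** For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms. We write $\|v\|_H^2=v^\top Hv$ and read $1/0$ as $+\infty$. Unless stated otherwise, limits are taken as $N\to\infty$ with the instance and scheme fixed. The letter $c$ denotes constants that do not depend on time indices.

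## 2 Related Work

**Averaged SGD in linear regression.** Défossez and Bach (2015), Jain et al. (2018) and Zou et al. (2021) analyzed iterate and tail averaging through a bias–variance decomposition. Li and Gu (2025) treated EMA, and our expansion (A.2) is a matrix form of their telescoping identity. Zhao et al. (2026) sharpened the dependence of the tail-averaging bounds on the initialization. Block and Zhang (2025) corrected the lag of EMA, and Meterez et al. (2026) studied horizon-free learning rates with averaging. These works do not give lower bounds in terms of memory.

**Anytime averaging with little memory.** Polynomial weights and doubling restarts are well known (Lacoste-Julien et al., 2012; Shamir and Zhang, 2013). The closest work is Le Roux (2019). He raised the question of minimizing variance for a given staleness, proposed two methods, and compared them experimentally. His first method takes the smallest EMA parameter that maintains a prescribed variance on uncorrelated inputs, and the exponent $V+\sqrt{V^2-V}$ is implicit in that rule. His second uses several restarted accumulators, as does Melis (2022). Our scalar constructions are therefore essentially known. To our knowledge, the lower bounds and the coordinate-staggered construction are new.

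**Memory lower bounds.** Datar et al. (2002) count bits for sliding-window sums, and Wu et al. (2026) count states for streaming mean estimation. Online checkpointing (Bringmann et al., 2013) optimizes a set of stored time points. Our schemes can store arbitrary linear combinations of the past, so a reduction to time points has to be proved. It starts from the classical fact that state dimension bounds the rank of the map from past inputs to future outputs (Dewilde and van der Veen, 1998).

## 3 Preliminaries

### 3.1 Linear Regression and Linear Averaging Schemes

The samples are i.i.d., with $x_t\in\mathbb R^d$ and $y_t=\langle w_*,x_t\rangle+\xi_t$. The risk is $L(w)=\frac12\mathbb E(y-\langle w,x\rangle)^2$. SGD with learning rate $\delta$ computes
$$w_t=w_{t-1}+\delta(y_t-\langle w_{t-1},x_t\rangle)x_t .$$

A **scheme with memory $M$** has a state $u_t\in\mathbb R^M$ and outputs $\bar w_t$ at every $t\ge1$:
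$$u_0=0,\qquad u_{t+1}=A_tu_t+B_tw_t,\qquad \bar w_t=C_tu_t .$$
The matrices $A_t,B_t,C_t$ are deterministic. Thus $\bar w_N=\sum_{t<N}W_{N,t}w_t$ with $W_{N,t}=C_NA_{N-1}\cdots A_{t+1}B_t$. We require $\sum_{t<N}W_{N,t}=I$, which forces $M\ge d$.

A scheme is **scalar with $m$ buffers** if $M=md$ and every $d\times d$ block of $A_t,B_t,C_t$ is a multiple of $I$. The class of Li and Gu,
$$\bar w_1=w_0,\qquad \bar w_{t+1}=\alpha_t\bar w_t+(1-\alpha_t)w_t,\qquad\alpha_t\in[0,1],\tag{3.1}$$
consists of scalar schemes with one buffer.

### 3.2 Assumptions

We use the assumptions of Zou et al. (2021) and Li and Gu (2025). The dimension is finite except in Section 4.4.

**Assumption 3.1 (Second moment).** $H=\mathbb E[xx^\top]=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ with $\lambda_1\ge\dots\ge\lambda_d>0$.

**Assumption 3.2 (Fourth moment).** There are $\beta,\psi>0$ such that every PSD matrix $A$ satisfies
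$$HAH+\beta\operatorname{tr}(HA)H\preceq\mathbb E[xx^\top Axx^\top]\preceq\psi\operatorname{tr}(HA)H .$$

**Assumption 3.3 (Noise and learning rate).** The noise $\xi$ is independent of $x$, with mean zero and variance $\sigma^2>0$. The learning rate satisfies $0<\delta<1/(\psi\operatorname{tr}H)$.

Gaussian features satisfy Assumption 3.2 with $\beta=1$ and $\psi=3$. In general $\psi\ge1$, so $\delta\lambda_1<1$.

### 3.3 Bias Error, Variance Error and Forgetting

Write $w_t-w_*=\eta_t^{\rm bias}+\eta_t^{\rm var}$, where $\eta_0^{\rm bias}=w_0-w_*$, $\eta_0^{\rm var}=0$ and
$$\eta_t^{\rm bias}=(I-\delta x_tx_t^\top)\eta_{t-1}^{\rm bias},\qquad \eta_t^{\rm var}=(I-\delta x_tx_t^\top)\eta_{t-1}^{\rm var}+\delta\xi_tx_t .$$
A bar denotes the scheme applied to a sequence. Define
$$\mathrm{bias}_N=\sup_{\|w_0-w_*\|_H\le1}\mathbb E\|\bar\eta_N^{\rm bias}\|_H^2,\qquad \mathrm{var}_N=\mathbb E\|\bar\eta_N^{\rm var}\|_H^2 .$$
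The variance process has mean zero given the features. Hence the worst expected excess risk over $\|w_0-w_*\|_H\le R$ equals $(R^2\,\mathrm{bias}_N+\mathrm{var}_N)/2$.

Let $r_t=\sup_{\|w_0-w_*\|_H\le1}\mathbb E\|\eta_t^{\rm bias}\|_H^2$. By Lemma A.1, $r_t=e^{-\gamma t+o(t)}$ for some $\gamma\in(0,\infty)$.

**Definition 3.4.** For $\theta\in(0,1)$, a scheme is **$\theta$-forgetting** if $\mathrm{bias}_N\le e^{-\theta\gamma N+o(N)}$.

Let $\Sigma_t$ be the covariance of the whitened gradient noise $H^{-1/2}[(H-x_tx_t^\top)\eta_{t-1}^{\rm var}+\xi_tx_t]$. By Lemma A.1, it increases to a limit $\Sigma$ whose extreme eigenvalues $\sigma_\pm^2$ satisfy
$$\sigma^2\le\sigma_-^2\le\sigma_+^2\le\frac{\sigma^2}{1-\psi\delta\operatorname{tr}H}.\tag{3.2}$$
If $d=1$ or the law of $x$ is rotation invariant, then $\sigma_-=\sigma_+$.

## 4 Main Results

For $M\ge d$ and $\theta\in(0,1)$, define
$$F_{d,M}(\theta)=\sum_{j=1}^d\frac1{1-\theta^{1-j/M}} .$$

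### 4.1 Upper and Lower Bounds of the Variance Error

The **staggered restart scheme** is defined as follows. Let $t_k=0$ for $0\le k<M$ and $t_k=\lceil\theta^{-k/M}\rceil$ for $k\ge M$.

1. Accumulator $k$ is responsible for coordinate $1+(k\bmod d)$.
2. At times $t_k<N\le t_{k+M}$, it occupies register $k\bmod M$ and holds the mean of that coordinate over $w_{t_k},\dots,w_{N-1}$.
3. At times $t_{k+M-1}<N\le t_{k+M}$, the output is read from accumulators $k,\dots,k+d-1$. These are the $d$ oldest, one for each coordinate.

**Theorem 4.1 (Upper bound).** For $M>d$, the staggered restart scheme is $\theta$-forgetting, and
$$\limsup_{N}N\,\mathrm{var}_N\le\sigma_+^2F_{d,M}(\theta).$$

**Theorem 4.2 (Lower bound).** Every $\theta$-forgetting scheme with memory $M$ satisfies
$$\limsup_{N}N\,\mathrm{var}_N\ge\sigma_-^2F_{d,M}(\theta).$$

The staggered scheme uses the eigenbasis of $H$, and the lower bound permits this knowledge. Scalar schemes do not need the eigenbasis. For them the constant is exact on every instance.

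**Theorem 4.3 (Scalar schemes).** Among $\theta$-forgetting scalar schemes with $m$ buffers, the minimum of $\limsup_N N\,\mathrm{var}_N$ is
$$\frac{\operatorname{tr}\Sigma}{1-\theta^{1-1/m}} .$$
For $m\ge2$ it is attained by applying the one-dimensional restart scheme with memory $m$ to every coordinate.

These theorems are proved in Appendices B.1 and B.2.

### 4.2 Discussion of the Variance Constant

Since $1/x\le1/(1-e^{-x})\le1+1/x$ for $x>0$, we have for $M>d$
$$0\le F_{d,M}(\theta)-\frac M{\log(1/\theta)}\sum_{i=M-d}^{M-1}\frac1i\le d .$$

**Memory.** Fix $\theta$. With one spare number, $M=d+1$, the constant is of order $d\log d$. With $M=(1+\epsilon)d$ and $\epsilon$ small, it is of order $d\log(1/\epsilon)$. As $M\to\infty$ it tends to $d/(1-\theta)$, the constant of tail averaging with a known horizon.

**Staggering.** Take $\theta=1/2$ and $M=2d$. The scalar optimum per coordinate is $2+\sqrt2\approx3.41$. For large $d$, staggering lowers it to $2\log_2(1+\sqrt2)\approx2.54$. Unlimited memory gives $2$.

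**Slow forgetting.** For every $M>d$, $F_{d,M}(\theta)\to d$ as $\theta\to0$. One spare number therefore permits exponential forgetting at a variance constant arbitrarily close to that of iterate averaging.

### 4.3 Decay Rate of the Bias Error with One Buffer

At $M=d$, Theorem 4.2 says only that $N\,\mathrm{var}_N$ is unbounded. The next theorem describes this case quantitatively.

**Theorem 4.4.** For each $\epsilon>0$ there is $v_0>0$, depending only on $\epsilon$ and the instance, with the following property. If a scheme with $M=d$ has $\mathrm{bias}_N\to0$ and $\limsup_N\mathrm{var}_N<v_0$, then for every $\nu>1$,
$$(\nu-1)\log\frac1{\mathrm{bias}_N}\le\frac{(1+\epsilon)\nu^2}{\sigma_-^2d}\sum_{t=1}^N\mathrm{var}_t+\log\mathrm{var}_N+O(1).$$

With $\nu=2$, each reduction of the bias error by a factor $e$ costs about $\sigma_-^2d/4$ in accumulated variance error.

**Corollary 4.5.** Let $M=d$ and $\mathrm{bias}_N\to0$.

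1. If $\mathrm{var}_N\le(V+o(1))\sigma_-^2d/N$ with $V\ge1$, then $\mathrm{bias}_N\ge N^{-2q-o(1)}$, where $q=V+\sqrt{V^2-V}$.
2. If $\mathrm{var}_N\le(V+o(1))\sigma_-^2dN^{-\kappa}$ with $V>0$ and $0<\kappa<1$, then $\mathrm{bias}_N\ge\exp\big(-\frac{4V+o(1)}{1-\kappa}N^{1-\kappa}\big)$.
3. If $\mathrm{bias}_N=O(\alpha^{2N})$, then $\limsup_N\mathrm{var}_N\ge(1-o(1))\sigma_-^2d(1-\alpha)/2$. Here $o(1)$ refers to $\alpha\to1$ and is uniform over schemes.

With $\sigma_+$ in place of $\sigma_-$, all three bounds are attained in the class (3.1). The respective choices are $1-\alpha_t=\min\{1/2,q/t\}$, $1-\alpha_t=\min\{1/2,2Vt^{-\kappa}\}$, and $\alpha_t=\alpha$.

Both results are proved in Appendix B.3.

### 4.4 Infinite Dimension

Now let the features lie in a separable Hilbert space, with $\operatorname{tr}H<\infty$. For a scalar scheme, $b_i(N)=\sum_tW_{N,t}(1-\delta\lambda_i)^t$ is the decay factor studied by Li and Gu. Let $\mathrm{var}_{N,j}=\lambda_j\mathbb E(\bar\eta_N^{\rm var})_j^2$.

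**Corollary 4.6.** Consider a scalar scheme with $m$ buffers and nonnegative weights. If $b_i(N)\le(1-\delta\lambda_i)^{\theta N-o(N)}$ for some $i$, then for every $j$,
$$\limsup_N N\,\mathrm{var}_{N,j}\ge\frac{\sigma^2}{1-\theta^{1-1/m}}.$$
For $m\ge2$, the scheme of Theorem 4.3 has this decay for every $i$. It also satisfies, uniformly in $j$,
$$\mathrm{var}_{N,j}\le\frac{\sigma^2}{1-\psi\delta\operatorname{tr}H}\min\Big\{\frac{1+o(1)}{(1-\theta^{1-1/m})N},\ N\delta^2\lambda_j^2\Big\}.$$

The proof is in Appendix B.4.

## 5 Comparing Existing Schemes with the Optimal Trade-off

**Comparison with EMA.** By Corollary 4.5(3), no schedule $\alpha_t$ removes the variance floor of EMA while keeping exponential forgetting. Negative or matrix-valued parameters do not remove it either. With one more stored number, Theorem 4.1 gives any forgetting rate below $\gamma$ with variance $O(1/N)$.

**Comparison with iterate averaging.** Corollary 4.5(1) with $V=1$ shows that one buffer cannot improve the exponent in the $N^{-2}$ bias error without raising the variance constant above $\sigma_-^2d$. Polynomial weights trade between the two optimally.

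**Comparison with tail averaging.** With a known horizon, one buffer achieves the constant $1/(1-\theta)$ per coordinate. Without a horizon, $m$ scalar buffers must replace $\theta$ by $\theta^{1-1/m}$. Combining several EMAs, even with time-varying signed coefficients, cannot beat plain restarts in this trade-off.

## 6 Extension to Continual Learning

Suppose that the labels are generated by $w'$ up to time $\tau$ and by $w_*$ afterwards, and that $w_0=w'$. The scheme does not know $\tau$. For fixed $\theta\in(0,1)$, define
$$\mathcal R_N=\sup\big\{\mathbb E\|\bar w_N-w_*\|_H^2:\ 0\le\tau\le\theta N,\ \|w'-w_*\|_H\le1\big\}.$$
This criterion involves only bounded shifts and imposes no decay rate on the bias error.

**Theorem 6.1.** With infima taken over schemes with memory $M$,
$$\sigma_-^2F_{d,M}(\theta)\le\inf\,\limsup_NN\mathcal R_N\le\sigma_+^2F_{d,M}(\theta)\qquad\text{if }M>d,$$
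$$\frac{\sigma_-^2d}{4\log(1/\theta)}\le\inf\,\limsup_N\frac{N\mathcal R_N}{\log N}\le\frac{\sigma_+^2d}{4\log(1/\theta)}\qquad\text{if }M=d.$$

We can also change the optimizer. A **linear first-order method with total memory $M\ge d$** has a state $u_t\in\mathbb R^M$, with $u_0$ linear in $w_0$, and deterministic matrices such that
$$u_t=A_tu_{t-1}+B_t\,(y_t-\langle Q_tu_{t-1},x_t\rangle)x_t,\qquad\bar w_t=C_tu_t .$$
This covers learning rate schedules, momentum, deterministic preconditioners, and feedback from the average into the iterate.

**Theorem 6.2.** Every such method satisfies $\limsup_NN\mathcal R_N\ge\sigma^2F_{d,M}(\theta)$.

Up to the factor in (3.2), these devices can therefore save at most the $d$ numbers that SGD uses for its own iterate. Both theorems are proved in Appendix B.5.

## 7 Overview of Proof Techniques

**From a linear recursion to counters.** A small bias error forces the weights before time $\theta N$ to vanish, because random features spread the initial error into every direction. We sum the weights over a geometric time grid and pass to a limit. The result is a banded matrix whose past-to-future submatrices have rank at most $M$. Its pivot positions behave like $M$ counters that age and are occasionally reset. The variance is at least a convex function of the $d$ largest ages.

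**Choosing the bad times.** Averaging over all times does not give the sharp constant, because the variance peaks just after a reset. We instead average over resets, weighting each by the age it erases. Under this one distribution, for every $j$, the $j$-th largest age averages at most $1-j/M$ times the maximum lifetime. Jensen's inequality then gives $F_{d,M}$.

**One buffer.** We subtract from the average its regression on the current iterate. After a change of basis, the residual follows an averaging recursion with independent inputs. The log-determinant of its covariance then serves as a potential function.

## 8 Conclusion

Among one-buffer averages, EMA pays asymptotically the least variance for its exponential forgetting, and that variance cannot vanish. With any additional memory, the rate $1/N$ becomes possible and its constant is $F_{d,M}(\theta)$.

The results are asymptotic in $N$ and concern deterministic linear recursions. They do not cover randomized or data-dependent restarts. For matrix schemes with $\sigma_-<\sigma_+$, the exact constant between our two bounds remains open.

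# Appendix

## A Additional Notations

We work in whitened coordinates $z_t=H^{1/2}\eta_t$ and replace $W_{N,t}$ by $H^{1/2}W_{N,t}H^{-1/2}$. This preserves the memory and the sum of the weights, and leaves diagonal weights unchanged.

Put $X=I-\delta H$ and $\tilde x=H^{-1/2}x$. Both the bias and variance processes satisfy
$$z_t=Xz_{t-1}+(I-X)\zeta_t,\qquad\zeta_t=(I-\tilde x_t\tilde x_t^\top)z_{t-1}+\xi_t\tilde x_t,$$
with $\xi_t$ omitted for the bias process. The $\zeta_t$ are martingale differences.

Let $Z_t=\mathbb E[z_tz_t^\top]$ and $\mathcal N(Z)=\mathbb E[(I-\tilde x\tilde x^\top)Z(I-\tilde x\tilde x^\top)]$. Then $\operatorname{Cov}(\zeta_t)$ is $\mathcal N(Z_{t-1})$ for the bias process and $\Sigma_t=\sigma^2I+\mathcal N(Z_{t-1})$ for the variance process. Assumption 3.2 gives
$$\beta\operatorname{tr}(Z)I\preceq\mathcal N(Z)\preceq\psi\operatorname{tr}(Z)I\qquad(Z\succeq0).\tag{A.1}$$

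Define the total weight before time $s$ and the response to noise at time $t$:
$$\Phi_{N,s}=\sum_{t<s}W_{N,t},\qquad G_{N,t}=\sum_{k=t}^{N-1}W_{N,k}X^{k-t}(I-X).$$
Both $W_{N,t}$ and $G_{N,t}$ are zero for $t\ge N$. Unrolling the recursion and using orthogonality of martingale differences gives
$$\mathbb E\|\bar z_N\|^2=\|G_{N,0}(I-X)^{-1}z_0\|^2+\sum_{t\ge1}\operatorname{tr}\big(G_{N,t}\operatorname{Cov}(\zeta_t)G_{N,t}^\top\big).\tag{A.2}$$
In particular,
$$\|G_{N,t}\|^2\le\mathrm{var}_N/\sigma^2\qquad(t\ge1).\tag{A.3}$$
The definition of $G$ gives the first identity below, and summing it gives the second:
$$W_{N,t}(I-X)=G_{N,t}-G_{N,t+1}X,\qquad\sum_{t\ge s}(W_{N,t}-G_{N,t})=G_{N,s}X(I-X)^{-1}.\tag{A.4}$$

**Lemma A.1.** The matrices $\Sigma_t$ increase to a limit that satisfies (3.2). There is $\gamma\in(0,\infty)$ with $e^{-\gamma t}\le r_t\le e^{-\gamma t+o(t)}$.

*Proof.* For the variance process, $Z_t=XZ_{t-1}X+(I-X)\Sigma_t(I-X)$ is a monotone function of $Z_{t-1}$. Since $Z_0=0$, both $Z_t$ and $\Sigma_t$ are nondecreasing. By (A.1),
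$$\operatorname{tr}Z_t\le(\sigma^2+\psi\operatorname{tr}Z_t)\sum_i\frac{\delta\lambda_i}{2-\delta\lambda_i}\le(\sigma^2+\psi\operatorname{tr}Z_t)\,\delta\operatorname{tr}H .$$
Hence $\sigma^2+\psi\operatorname{tr}Z_t\le\sigma^2/(1-\psi\delta\operatorname{tr}H)$, which proves the first claim.

Conditioning on time $t$ gives $r_{t+s}\le r_tr_s$. By Fekete's lemma, $t^{-1}\log r_t$ converges to its infimum, which we call $-\gamma$. Jensen's inequality gives $r_t\ge(1-\delta\lambda_d)^{2t}$, so $\gamma<\infty$. Finally, $\mathbb E(I-\delta xx^\top)^2\preceq I-\delta H$, so $r_t\le(\lambda_1/\lambda_d)(1-\delta\lambda_d)^t$ and $\gamma>0$. ∎

## B Proof of Main Results

The lemmas stated here are proved in Appendix C.

### B.1 Proof of Theorem 4.1

**Lemma B.1.** If all weights are diagonal, then $\mathrm{var}_N\le\sum_i\Sigma_{ii}\sum_t(W_{N,t})_{ii}^2$.

Let $t_{k+M-1}<N\le t_{k+M}$. For $j=1,\dots,d$, one output coordinate is a uniform average starting at $t_{k+j-1}$, and
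$$\theta-o(1)\le\frac{t_{k+j-1}}N\le\theta^{1-j/M}+o(1).$$
Lemma B.1 gives
$$N\,\mathrm{var}_N\le\sigma_+^2\sum_{j=1}^d\frac N{N-t_{k+j-1}}\le\sigma_+^2F_{d,M}(\theta)+o(1).$$
Jensen's inequality in each coordinate gives $\mathrm{bias}_N\le d\max_{t\ge t_k}r_t\le e^{-\theta\gamma N+o(N)}$. ∎

### B.2 Proof of Theorems 4.2 and 4.3

**Lemma B.2.** For all $s\le N$, $\|\Phi_{N,s}\|^2\le c\,e^{\gamma s}\,\mathrm{bias}_N$.

**Lemma B.3.** Let $M\ge d$, and let $W_{N,t}$ and $G_{N,t}$, for $0\le t<N$, be any arrays of $d\times d$ matrices such that:

- (a) for every $T$, the block matrix $(W_{N,t})_{N\ge T,\,t<T}$ has rank at most $M$;
- (b) for every $\theta'<\theta$, $\max_{1\le s\le\theta'N}\|I-\sum_{t\ge s}W_{N,t}\|\to0$;
- (c) $\max_{s\ge1}\|\sum_{t\ge s}(W_{N,t}-G_{N,t})\|\to0$.

Then $\limsup_NN\sum_{t\ge\theta N/2}\|G_{N,t}\|_F^2\ge F_{d,M}(\theta)$.

*Proof of Theorem 4.2.* We may assume $\mathrm{var}_N=O(1/N)$. For $t<T\le N$,
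$$W_{N,t}=(C_NA_{N-1}\cdots A_T)(A_{T-1}\cdots A_{t+1}B_t)$$
factors through $\mathbb R^M$, which gives (a). Lemma B.2 and Definition 3.4 give (b). Equations (A.3) and (A.4) give (c). By (A.2) and $\Sigma_t\to\Sigma$,
$$\mathrm{var}_N\ge(1-o(1))\sum_{t\ge\theta N/2}\operatorname{tr}(G_{N,t}\Sigma G_{N,t}^\top).\tag{B.1}$$
Each summand is at least $\sigma_-^2\|G_{N,t}\|_F^2$, so Lemma B.3 completes the proof. ∎

*Proof of Theorem 4.3.* The upper bound follows as in Appendix B.1, now with one common window of length at least $(1-\theta^{1-1/m}-o(1))N$.

For the lower bound, assume again that $\mathrm{var}_N=O(1/N)$, and put $g_{N,t}=\operatorname{tr}(G_{N,t}\Sigma)/\operatorname{tr}\Sigma$. The scalar weights and the array $g$ satisfy (a)–(c) in dimension one with memory $m$. By Cauchy–Schwarz, each summand in (B.1) is at least $g_{N,t}^2\operatorname{tr}\Sigma$. Apply Lemma B.3. ∎

### B.3 Proof of Theorem 4.4 and Corollary 4.5

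**Lemma B.4.** For each $\epsilon>0$ there is $v_0>0$, independent of the scheme, with the following property. Suppose that $M=d$, that $\limsup_N\mathrm{var}_N<v_0$, and that $\Phi_{N,s}\to0$ for each fixed $s$. Then for each $\nu>1$ there are $s_0$ and $c$ such that, for all $N>s\ge s_0$,
$$(\nu-1)\log\frac1{\|\Phi_{N,s}\|^2}\le\frac{(1+\epsilon)\nu^2}{\sigma_-^2d}\sum_{t=s+1}^N\mathrm{var}_t+\log(s\,\mathrm{var}_N)+c .$$

**Lemma B.5.** Consider (3.1) with $a_t=1-\alpha_t\in(0,1)$.

1. If $a_t\to0$, $\sum_ta_t=\infty$ and $a_{t+1}^{-1}-a_t^{-1}\to\omega<2$, then $\mathrm{var}_N\le(1+o(1))\sigma_+^2d\,a_N/(2-\omega)$.
2. If $\alpha_t=\alpha$ for all $t$, then $\limsup_N\mathrm{var}_N\le\sigma_+^2d(1-\alpha)/(1+\alpha)$.
3. If $\lim_t\alpha_t>e^{-\gamma/2}$, then $\mathrm{bias}_N\le c\prod_{t=1}^{N-1}\alpha_t^2$.

*Proof of Theorem 4.4.* By Lemma B.2, $\Phi_{N,s}\to0$ for each fixed $s$. Apply Lemma B.4 at $s=s_0$, and use $\|\Phi_{N,s_0}\|^2\le c\,\mathrm{bias}_N$. ∎

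*Proof of Corollary 4.5.* In part 1, letting $\epsilon\to0$ gives
$$\limsup_N\frac{\log(1/\mathrm{bias}_N)}{\log N}\le\inf_{\nu>1}\frac{\nu^2V-1}{\nu-1}=2V+2\sqrt{V^2-V}.$$
Part 2 follows from $\nu=2$ and $\epsilon\to0$.

In part 3, let $v=\limsup_N\mathrm{var}_N$ and fix $\epsilon$. If $v\ge v_0$, the bound holds for $\alpha$ near one. Otherwise $\nu=2$ gives $2\log(1/\alpha)\le4(1+\epsilon)v/(\sigma_-^2d)$.

Attainment follows from Lemma B.5. For $a_t=q/t$ we have $\omega=1/q$ and $q^2/(2q-1)=V$. For $a_t=2Vt^{-\kappa}$ we have $\omega=0$. ∎

### B.4 Proof of Corollary 4.6

For scalar weights, the expansion in Appendix A holds coordinate by coordinate in infinite dimension. So does the bound
$$\sigma^2\le\mathbb E(\zeta_t)_j^2\le\frac{\sigma^2}{1-\psi\delta\operatorname{tr}H}.$$
Thus $\mathrm{var}_{N,j}=\sum_{t\ge1}(G_{N,t})_{jj}^2\,\mathbb E(\zeta_t)_j^2$.

Nonnegative weights satisfy $\Phi_{N,s}\le b_i(N)(1-\delta\lambda_i)^{-s}$, which gives condition (b). We may assume $\mathrm{var}_{N,j}=O(1/N)$, which gives (c) for the array $(G_{N,t})_{jj}$. Lemma B.3 in dimension one proves the lower bound.

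For a uniform window of length $n$, the numbers $(G_{N,t})_{jj}$ lie in $[0,\min\{1/n,\delta\lambda_j\}]$ and sum to at most one. Their squares therefore sum to at most $\min\{1/n,N\delta^2\lambda_j^2\}$. The window estimates in Appendix B.1 give the remaining claims. ∎

### B.5 Proof of Theorems 6.1 and 6.2

*Proof of Theorem 6.1.* The whitened error $H^{1/2}(w_t-w_*)$ is the variance process plus a process $z_t'$. The latter equals $\Delta=H^{1/2}(w'-w_*)$ for $t\le\tau$ and follows the bias recursion afterwards. The cross term vanishes on conditioning on the features, so
$$\mathcal R_N=\mathrm{var}_N+\sup_{\tau,\Delta}\mathbb E\|\bar z_N'\|^2,\qquad\mathbb E\bar z_N'=\big(\Phi_{N,\tau}+G_{N,\tau}(I-X)^{-1}\big)\Delta .$$
Together with (A.3), this gives
$$\|\Phi_{N,\tau}\|^2\le c\,\mathcal R_N\qquad(1\le\tau\le\theta N).\tag{B.2}$$

**Case $M>d$.** For the lower bound, assume $\mathcal R_N=O(1/N)$ and repeat the proof of Theorem 4.2, using (B.2) to obtain (b).

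For the upper bound, run staggered restarts with parameter $\theta''>\theta$. Every iterate used has $t-\tau\ge(\theta''-\theta-o(1))N$, so $\mathbb E\|\bar z_N'\|^2$ is exponentially small. Let $\theta''\downarrow\theta$.

**Case $M=d$.** Suppose $K=\limsup_NN\mathcal R_N/\log N$ is finite. By (B.2), Lemma B.4 applies. Taking $\nu=2$ and $s=\lfloor\theta N\rfloor$ gives
$$\log N\le\frac{4(1+\epsilon)}{\sigma_-^2d}(K+o(1))\log(1/\theta)\log N+O(\log\log N).$$
Letting $\epsilon\to0$ proves the lower bound.

For the upper bound, use (3.1) with
$$a_t=\min\Big\{\frac12,\ \frac{\log(t+1)}{2t\log(1/\theta)}\Big\}.$$
Lemma B.5(1), with $\omega=0$, gives the claimed bound for $\mathrm{var}_N$. Let $s=\lceil\theta N+\sqrt N\rceil$. Then $\sum_{t=s}^{N-1}a_t=\frac12\log N+O(1)$, so $\Phi_{N,s}=O(N^{-1/2})$. By Minkowski's inequality,
$$(\mathbb E\|\bar z_N'\|^2)^{1/2}\le\Phi_{N,s}\max_k\sqrt{r_k}+\max_{k\ge\sqrt N}\sqrt{r_k}=O(N^{-1/2}).\qquad∎$$

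*Proof of Theorem 6.2.* Take $w_0=w'=0$, and let $w_t^*=w_*\mathbf 1\{t>\tau\}$. We can write
$$(y_t-\langle Q_tu_{t-1},x_t\rangle)x_t=H(w_t^*-Q_tu_{t-1})+H^{1/2}\zeta_t,$$
where the $\zeta_t$ are martingale differences with covariance at least $\sigma^2I$. Hence
$$u_t=(A_t-B_tHQ_t)u_{t-1}+B_tH^{1/2}(H^{1/2}w_t^*+\zeta_t).$$
It follows that $H^{1/2}\bar w_N=\sum_{t<N}W_{N,t}(H^{1/2}w_{t+1}^*+\zeta_{t+1})$ for a deterministic array $W$ that satisfies (a). Separating the mean from the fluctuation gives
$$\mathcal R_N\ge\max_{\tau\le\theta N}\Big\|I-\sum_{t\ge\tau}W_{N,t}\Big\|^2,\qquad\mathcal R_N\ge\sigma^2\sum_t\|W_{N,t}\|_F^2 .$$
We may assume $\mathcal R_N\to0$, so (b) holds. Apply Lemma B.3 with $G=W$. ∎

## C Proof of Lemmas in Appendix B

### C.1 Proof of Lemmas B.1 and B.2

*Proof of Lemma B.1.* The matrices $G_{N,t}$ are diagonal. The sequence $(G_{N,t})_{ii}$ is a convolution of $(W_{N,t})_{ii}$ with the probability weights $\delta\lambda_i(1-\delta\lambda_i)^k$, $k\ge0$. Such a convolution does not increase the $\ell^2$ norm. Now use (A.2) and $\Sigma_t\preceq\Sigma$. ∎

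*Proof of Lemma B.2.* Apply (A.2) to the bias process. The first term gives $\mathrm{bias}_N\ge\|G_{N,0}\|^2$. For $t\ge1$, keep only the $t$-th summand, use (A.1), and maximize over $z_0$. This gives $\mathrm{bias}_N\ge\beta r_{t-1}\|G_{N,t}\|^2$.

By Lemma A.1, $\|G_{N,t}\|\le c\,e^{\gamma t/2}\sqrt{\mathrm{bias}_N}$ for every $t\ge0$. By (A.4), a bound of the same form holds for $W_{N,t}$. Sum it over $t<s$. ∎

### C.2 Proof of Lemma B.3

We use a combinatorial lemma, proved in Appendix D.

**Lemma C.1.** Consider $M$ counters that take values in $\{1,\dots,n\}$ at times $k=0,1,\dots$. Between consecutive times, some counters are reset to zero and then all are increased by one. Let $a_j(k)$ be the $j$-th largest value at time $k$. If $d\le M$ and $\phi$ is convex and decreasing on $(0,\infty)$, then
$$\sup_k\sum_{j=1}^d\phi(a_j(k))\ge\sum_{j=1}^d\phi\big(1+n(1-j/M)\big).$$

Let $V$ denote the limsup in Lemma B.3, and assume it is finite. Fix $\theta'\in(\theta/2,\theta)$ and an integer $n\ge1$. Put $\rho=(\theta')^{1/n}$.

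**Step 1: a banded limit.** For a large integer $T$ and $k\in\mathbb Z$, let $N_k=\lceil T\rho^{-k}\rceil$. Define
$$K^T_{k,l}=\sum_{N_{l-1}\le t<N_l}W_{N_k,t}\qquad(k\ge0,\ l\in\mathbb Z).$$
This is zero for $l>k$. As $T\to\infty$, condition (b) gives $K^T_{k,l}\to0$ for $l\le k-n$, and $\sum_{l=k-n+1}^kK^T_{k,l}\to I$.

Now let $k-n<l\le k$. For large $T$, the interval $[N_{l-1},N_l)$ lies in $[\theta N_k/2,N_k)$ and has length $(1+o(1))\rho^{k-l}(1-\rho)N_k$. By (c), replacing $W$ by $G$ changes $K^T_{k,l}$ by $o(1)$. Cauchy–Schwarz on each interval then shows that these matrices are bounded.

By a diagonal argument, all entries converge along one subsequence of $T$. The limit $K$ vanishes outside $k-n<l\le k$, and the same Cauchy–Schwarz bound gives
$$\sum_lK_{k,l}=I,\qquad\sum_{l=k-n+1}^k\frac{\|K_{k,l}\|_F^2}{\rho^{k-l}(1-\rho)}\le V.\tag{C.1}$$
Summing columns and taking limits cannot increase rank. So (a) implies
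$$\operatorname{rank}\,(K_{k',l})_{k'\ge k,\ l\le k}\le M\qquad\text{for every }k.\tag{C.2}$$

**Step 2: pivots behave like counters.** Order the scalar columns first by block index $l$ and then by coordinate. The *pivot* of a nonzero, finitely supported row vector is its first nonzero position.

Let $U_k$ be the span of all scalar rows in block rows $k'\ge k$. Let $\mathcal P_k$ be the set of positions in blocks $l\le k$ that are pivots of vectors in $U_k$. A position in block $l$ has *age* $k-l+1$ at time $k$. These sets have three properties.

- Vectors with distinct pivots in $\mathcal P_k$ remain independent when restricted to blocks $l\le k$. Hence $|\mathcal P_k|\le M$ by (C.2).
- Every vector in $U_k$ vanishes on blocks $l\le k-n$. Hence all ages lie in $\{1,\dots,n\}$.
- Since $U_{k+1}\subseteq U_k$, each element of $\mathcal P_{k+1}$ either belongs to $\mathcal P_k$ or has age one.

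Attach each element of $\mathcal P_k$ to its own counter, and keep the attachment while the element survives. An attached counter shows the age of its element, and an unattached counter shows one. These $M$ counters satisfy the rules of Lemma C.1.

**Step 3: ages bound the variance.** Block row $k$ has rank $d$, because its blocks sum to $I$. Multiply it on the left by an orthogonal matrix that puts it in row echelon form, as in a QR factorization. This preserves the Frobenius norms in (C.1). The resulting $d$ rows have distinct pivots, all in $\mathcal P_k$.

Consider one such row, with blocks $v_l$ and a pivot of age $a$. Its blocks sum to a unit vector. By Cauchy–Schwarz,
$$1\le\Big(\sum_{l=k-a+1}^k\|v_l\|\Big)^2\le(1-\rho^a)\sum_{l=k-a+1}^k\frac{\|v_l\|^2}{\rho^{k-l}(1-\rho)} .$$
The function $\phi(a)=1/(1-\rho^a)$ is convex and decreasing. Summing over the $d$ rows therefore gives $V\ge\sum_{j\le d}\phi(a_j(k))$ for every $k$. Lemma C.1 yields
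$$V\ge\sum_{j=1}^d\frac1{1-\rho\,(\theta')^{1-j/M}} .$$
Let $n\to\infty$, so that $\rho\to1$, and then let $\theta'\uparrow\theta$. ∎

### C.3 Proof of Lemma B.4

We prove the lemma with $(1-\epsilon)^{-6}$ in place of $1+\epsilon$, for $\epsilon<1/2$, which is equivalent. Set
$$p_t=\frac{\mathrm{var}_t}{(1-\epsilon)^4\sigma_-^2},\qquad v_0=(1-\epsilon)^4\sigma_-^2(\epsilon\delta\lambda_d)^2 .$$
Then $p_t\le(\epsilon\delta\lambda_d)^2$ for large $t$.

Since $M=d$ and the weights sum to $I$, each $C_t$ with $t\ge1$ is invertible. The scheme therefore has the form
$$\bar z_{t+1}=\Phi_t\bar z_t+(I-\Phi_t)z_t,\qquad\text{with }\ \Phi_{N,s}=\Phi_{N-1}\cdots\Phi_s .$$

**Step 1: a Gaussian comparison process.** Choose $t_1$ such that $\Sigma_t\succeq(1-\epsilon)\sigma_-^2I$ for $t>t_1$. For the rest of this proof, let $z_t=0$ for $t\le t_1$ and
$$z_t=Xz_{t-1}+(I-X)g_t\qquad(t>t_1),$$
where the $g_t$ are independent standard Gaussian vectors. By (A.2), $\mathbb E\|\bar z_t\|^2\le(1-\epsilon)^3p_t$.

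For $t>t_1$, the covariance $\Gamma_t$ of $z_t$ is diagonal and at least $(\delta\lambda_d)^2I$. It increases to $\Gamma=(I-X)(I+X)^{-1}$. Write
$$\bar z_t=R_tz_t+e_t,\qquad\text{with $e_t$ independent of $z_t$}.$$
Since $\operatorname{tr}(R_t\Gamma_tR_t^\top)\le p_t$, we have $\|R_t\|\le\epsilon$ for large $t$. Put $J_t=I-R_t$.

The covariance of $e_t$ is positive definite for large $t$. Indeed, suppose $v^\top e_t=0$ for some $v\ne0$. The vector $(z_k)_{t_1<k\le t}$ is a nondegenerate Gaussian, so $v^\top W_{t,k}=0$ for all $k>t_1$. Then $v^\top\Phi_{t,t_1+1}=v^\top$, which is impossible once $\|\Phi_{t,t_1+1}\|<1$.

**Step 2: the residual is an average of independent inputs.** Regress $z_t$ on $z_{t+1}$:
$$z_t=X_tz_{t+1}+(I-X_t)h_t,\qquad X_t=\Gamma_tX\Gamma_{t+1}^{-1}.$$
Here $h_t$ is independent of $z_{t+1}$, and
$$\operatorname{Cov}(h_t)=(I-X_t)^{-2}(\Gamma_t-X_t^2\Gamma_{t+1})\to(I-X)^{-2}\Gamma(I-X^2)=I .$$
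The residual $e_t$ is independent of $(z_t,g_{t+1})$, and hence of $(h_t,z_{t+1})$.

We have $\bar z_{t+1}=\Phi_te_t+(I-\Phi_tJ_t)z_t$. Substituting the regression gives $R_{t+1}=(I-\Phi_tJ_t)X_t$ and
$$e_{t+1}=\Phi_te_t+(I-\Phi_tJ_t)(I-X_t)h_t=\Phi_te_t+(J_{t+1}-\Phi_tJ_t)h_t .$$

Define
$$\Psi_t=J_{t+1}^{-1}\Phi_tJ_t,\qquad E_t=I-\Psi_t,\qquad P_t=\frac{\operatorname{Cov}(J_t^{-1}e_t)}{1-\epsilon}.$$
Then $J_{t+1}^{-1}e_{t+1}=\Psi_tJ_t^{-1}e_t+E_th_t$. Consequently there is $s_0\ge1$ such that, for $t\ge s_0$,
$$P_t\succ0,\qquad\operatorname{tr}P_t\le p_t\le\epsilon^2,\qquad P_{t+1}\succeq\Psi_tP_t\Psi_t^\top+E_tE_t^\top.\tag{C.3}$$
In particular $\|E_t\|\le\epsilon$, so $\Psi_t$ is invertible.

**Step 3: the potential.** Put $\ell_t=-\log|\det\Psi_t|$. The eigenvalues of $E_t$ have moduli at most $\epsilon$, and these moduli sum to at most $\|E_t\|_*$. Hence $\ell_t\le\|E_t\|_*/(1-\epsilon)$.

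By (C.3) and $1-x\le e^{-x}$,
$$e^{-2\ell_t}\det P_t\le\det(P_{t+1}-E_tE_t^\top)\le\det P_{t+1}\cdot\exp\big(-\|P_{t+1}^{-1/2}E_t\|_F^2\big).$$
Moreover, $\|E_t\|_*^2\le\operatorname{tr}(P_{t+1})\,\|P_{t+1}^{-1/2}E_t\|_F^2$. Therefore
$$\log\frac{\det P_{t+1}}{\det P_t}\ge-2\ell_t+\frac{\|E_t\|_*^2}{p_{t+1}}\ge2(\nu-1)\ell_t-\frac{\nu^2p_{t+1}}{(1-\epsilon)^2}.\tag{C.4}$$
The last step uses $x^2/p\ge2bx-b^2p$ with $b=\nu/(1-\epsilon)$.

**Step 4: the boundary terms.** Since $\Psi_{N-1}\cdots\Psi_s=J_N^{-1}\Phi_{N,s}J_s$,
$$\sum_{t=s}^{N-1}\ell_t\ge-d\log\|\Phi_{N,s}\|-c .$$
Also $\det P_N\le p_N^d$.

To bound $\det P_s$ from below, use $\Psi_t+E_t=I$. For $b>0$ and any vector $v$, Cauchy–Schwarz gives
$$\|v\|^2\le(b+1)\big(\|\Psi_t^\top v\|^2/b+\|E_t^\top v\|^2\big).$$
So $P_t\succeq I/b$ implies $P_{t+1}\succeq I/(b+1)$. By induction, $P_s\succeq I/(cs)$ for all $s\ge s_0$.

Sum (C.4) over $s\le t<N$, insert these three bounds, and divide by $d$. ∎

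### C.4 Proof of Lemma B.5

By Lemma B.1, $\mathrm{var}_N\le\sigma_+^2d\,S_N$, where $S_N=\sum_tW_{N,t}^2$ satisfies
$$S_{t+1}=(1-a_t)^2S_t+a_t^2 .$$
For constant $\alpha$, this converges to $(1-\alpha)/(1+\alpha)$, proving part 2.

In part 1, $a_t/a_{t+1}=1+(\omega+o(1))a_t$. Hence $f_t=S_t/a_t-1/(2-\omega)$ satisfies
$$f_{t+1}=\big(1-(2-\omega+o(1))a_t\big)f_t+o(a_t).$$
Since $\sum_ta_t=\infty$, we get $f_t\to0$.

For part 3, $W_{N,t}\le\prod_{k=t+1}^{N-1}\alpha_k$. Minkowski's inequality gives
$$\sqrt{\mathrm{bias}_N}\le\sum_tW_{N,t}\sqrt{r_t}\le\Big(\prod_{k=1}^{N-1}\alpha_k\Big)\sum_{t\ge0}\frac{\sqrt{r_t}}{\alpha_1\cdots\alpha_t}.$$
The series converges by Lemma A.1. ∎

## D Proof of Lemma C.1

Let $V$ be the supremum in the lemma. Perform the resets within each step one at a time. For a given reset, let $\ell$ be the value erased, and let $y_j$ be the $j$-th largest value immediately afterwards.

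Later resets in the same step only lower the counters. At the next time, the $j$-th largest value is therefore at most $y_j+1$. So every reset satisfies
$$\sum_{j=1}^d\phi(1+y_j)\le V.\tag{D.1}$$

Let $D_j$ be the sum of the $M-j$ smallest counters. A reset lowers the sum of all counters by $\ell$. It lowers the sum of the $j$ largest by $\max\{\ell-y_j,0\}$. It therefore lowers $D_j$ by exactly $\min\{\ell,y_j\}$.

Each increment raises the total by $M$ and raises $D_j$ by $M-j$. Both quantities stay in $[0,Mn]$. Summing over all resets in the first $L$ steps gives
$$\sum\ell=ML+O(1),\qquad\sum\min\{\ell,y_j\}=(M-j)L+O(1).$$
Since $\ell$ and $y_j$ are both at most $n$, we have $\ell y_j\le n\min\{\ell,y_j\}$. Thus, for every $j$,
$$\frac{\sum\ell y_j}{\sum\ell}\le n\Big(1-\frac jM\Big)+O(1/L).$$
Average (D.1) over these resets with weights proportional to $\ell$. Apply Jensen's inequality to each term, use that $\phi$ is decreasing, and let $L\to\infty$. ∎
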